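# Quadratic Models Are Morse–Bott for Generic Data: Linear Convergence of SMACOF for Every Connected Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a model is quadratic in its parameters, then for generic data its least squares loss is a Morse–Bott function: the stationary points form manifolds, and the Hessian is nonsingular across them. Only the data need to be generic. Nothing is assumed about the design, identifiability, or the rank of the solution. The result fails for cubic models. It implies that piecewise quadratic models, such as nonnegative matrix factorization, have Kurdyka–Łojasiewicz exponent 1/2 for generic data.

For multidimensional scaling with any connected pattern of weights, in any dimension $p$, and with generic dissimilarities, we deduce that SMACOF converges linearly from every start. From almost every start the limit is a local minimum or has a zero distance on an observed pair. We exclude the second possibility for under-relaxed updates with $p\ge2$. If there are fewer than $p(p+3)/2$ of these generic dissimilarities, every local minimum is global.

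## 1 Introduction

Metric multidimensional scaling looks for an $n\times p$ *configuration* $X$ with small *stress*
$$
\sigma(X)=\frac12\sum_{i<j}w_{ij}\bigl(\delta_{ij}-d_{ij}(X)\bigr)^2 .
$$
Here $d_{ij}(X)$ is the Euclidean distance between rows $i$ and $j$, the $\delta_{ij}$ are *dissimilarities*, and the $w_{ij}\ge0$ are *weights*. The pairs with positive weight form a graph, which we call the *design*. In unfolding and in sensor localization many pairs are missing from it.

De Leeuw (1988) reported that SMACOF, the standard algorithm for this problem, converges linearly in almost all cases. De Leeuw (2024) proves local linear convergence modulo rotation under three hypotheses on the solution:

1. It has no zero distances.
2. Its singular values are distinct.
3. All eigenvalues of the iteration, except those due to rotation, are less than one.

The third hypothesis carries the weight of the result. For an incomplete design it can fail on an open set of data, because the solution may bend without changing any observed distance. We show that, for generic data, such motions are the only source of unit eigenvalues. We also prove the 1988 assertion for every connected design and every start, without any of the three hypotheses (Theorem 1).

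The explanation is that squared distances are quadratic in $X$. Our main result, Theorem 2, applies to every quadratic model, including matrix completion, phase retrieval, and factorized semidefinite programs. Theorem 3 adds polyhedral constraints and nonsmooth penalties, and Theorem 4 concerns global minima.

## 2 Notation

The design is connected and has edge set $E$, with $m$ edges. We assume $\delta_e>0$ for $e\in E$. For $e=\{i,j\}$ with $i<j$, let $x_e$ be row $i$ of $X$ minus row $j$, and put $d_e=|x_e|$. Let $A_e$ be the symmetric matrix with $\operatorname{tr}X'A_eX=d_e^2(X)$. Define
$$
V=\sum_e w_eA_e,\qquad B(X)=\sum_{d_e(X)>0}w_e\frac{\delta_e}{d_e(X)}A_e .
$$
Configurations are centered. They carry the inner product $\langle X,Y\rangle=\operatorname{tr}X'VY$, with norm $\eta$. Let $U$ be the set of configurations with $d_e>0$ for all $e\in E$. Every local minimum of stress lies in $U$ (De Leeuw 1984).

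A $C^2$ function on a manifold is *Morse–Bott* if, near each stationary point, the stationary points form a submanifold whose tangent space is the null space of the Hessian. Different components may have different dimensions. A stationary point of such a function is a local minimum exactly when its Hessian is positive semi-definite.

We use the following facts about semialgebraic sets and maps (Bochnak, Coste, and Roy 1998).

1. A set can be partitioned into finitely many smooth manifolds, compatibly with finitely many given subsets, so that a given map is smooth on each.
2. A surjective map has a semialgebraic section.
3. If all fibers over a set of dimension $s$ have dimension $r$, their union has dimension $s+r$.
4. A smooth map sends the points where its rank is less than $r$ into a set of dimension less than $r$.

## 3 SMACOF

With $\Gamma(X)=V^+B(X)X$ the *Guttman transform*, consider the iteration
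$$
X^{(k+1)}=\Gamma_\alpha(X^{(k)}),\qquad \Gamma_\alpha(X)=(1-\alpha)X+\alpha\Gamma(X),\qquad 0<\alpha<2 .
$$
SMACOF is the case $\alpha=1$. Majorization (De Leeuw 1977; De Leeuw and Heiser 1980) gives
$$
\sigma(\Gamma_\alpha(X))\le\sigma(X)-\tfrac12\alpha(2-\alpha)\,\eta^2(\Gamma(X)-X). \tag{1}
$$
On $U$ the gradient of stress in our inner product is $X-\Gamma(X)$, and its Hessian is $I-\mathcal D\Gamma(X)$. The derivative $\mathcal D\Gamma(X)$ is self-adjoint and positive semi-definite, with
$$
\langle Y,\mathcal D\Gamma(X)Y\rangle=\sum_e w_e\frac{\delta_e}{d_e}\left(|y_e|^2-\frac{(x_e'y_e)^2}{d_e^2}\right). \tag{2}
$$

**Theorem 1.** *Fix $p\ge1$ and any weights with a connected design. For all positive $\delta$ outside the zero set of a nonzero polynomial, the following hold.*

1. **(Convergence)** *For each $0<\alpha<2$ there is a $\theta<1$ such that, from every start, the iterates have a limit $X_\infty$ and $\eta(X^{(k)}-X_\infty)=O(\theta^k)$.*
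2. **(Unit eigenvalues)** *Stress is Morse–Bott on $U$. The fixed points of $\Gamma$ in $U$ have only finitely many distance vectors $(d_e)_{e\in E}$. At such a point, the eigenvectors of $\mathcal D\Gamma$ with eigenvalue one are exactly the nonzero velocities of smooth curves of fixed points. All $d_e$ are constant along these curves.*
3. **(Rate)** *If $\alpha=1$ and $X_\infty\in U$, then $\limsup\eta(X^{(k)}-X_\infty)^{1/k}\le\kappa$, where $\kappa$ is the largest eigenvalue of $\mathcal D\Gamma(X_\infty)$ that is less than one.*
4. **(Local minima)** *If $\alpha\le1$, then for almost every start $X_\infty$ is a local minimum or lies outside $U$. If $\alpha<1$ and $p\ge2$, then for almost every start it is a local minimum.*
5. **(Global minima)** *If $m<p(p+3)/2$, every local minimum minimizes stress over the configurations of all dimensions.*

Convergence of the whole sequence has been studied with the Kurdyka–Łojasiewicz inequality. Le Thi, Huynh, and Pham Dinh (2018) do this for difference-of-convex algorithms, and Ram and Sabach (2024) for multidimensional scaling. That approach gives a linear rate only when the exponent in the inequality is known to be at most 1/2. The landscape results of Criscitiello et al. (2025) and Yan and Zhao (2026) concern the squared-distance loss with a complete design.

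We prove Theorem 1 in Sections 7–9, after the general theory.

## 4 Quadratic Models

Let $Q_0,Q_1,\dots,Q_m$ be arbitrary polynomials of degree at most two on $\mathbb R^N$, and put $Q=(Q_1,\dots,Q_m)$. Split $Q=(Q^f,Q^c)$ into a *fitted* and a *constrained* part, either of which may be empty. Split the data $b=(b^f,b^c)\in\mathbb R^m$ in the same way.

A *loss* is a $C^2$ function $\ell(q^f,b^f)$ on a product of open sets such that, for each $q^f$, the map $b^f\mapsto\nabla_q\ell(q^f,b^f)$ is injective with nonsingular derivative. Weighted least squares is an example. We study
$$
f_b(x)=Q_0(x)+\ell(Q^f(x),b^f)\qquad\text{on}\qquad M_b=\{x: Q^c(x)=b^c\},
$$
restricted to the open set where $\ell$ is defined. *Generic* $b$ will mean all $b$ outside a null set. When $\ell$ is semialgebraic, this set is moreover contained in the zero set of a nonzero polynomial.

Write $R=R(x)$ for the Jacobian of $Q$. For $\omega\in\mathbb R^m$, let $\Omega=\Omega(\omega)$ be the Hessian of the Lagrangian $Q_0+\omega'Q$, and put
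$$
K(\omega)=\{x:\nabla Q_0(x)+R(x)'\omega=0\}.
$$
Because the Lagrangian is quadratic, $K(\omega)$ is empty or is an affine space parallel to $\ker\Omega$. If $b^c$ is a regular value of $Q^c$, then $x\in M_b$ is stationary exactly when $x\in K(\omega)$ for a *multiplier* $\omega$ with $\omega^f=\nabla_q\ell(Q^f(x),b^f)$.

**Theorem 2.** *For generic $b$ the set $M_b$ is a manifold and $f_b$ is Morse–Bott. At a stationary point $x$ with multiplier $\omega$, the null space of the Hessian is $\ker\Omega\cap\ker R$, and the stationary points near $x$ are the points of*
$$
\{\tilde x\in K(\omega):Q(\tilde x)=Q(x)\}. \tag{3}
$$
*If $\ell$ is semialgebraic, $Q$ takes only finitely many values at stationary points.*

Earlier genericity theorems are of two kinds. Spingarn and Rockafellar (1979) and Drusvyatskiy, Ioffe, and Lewis (2016) add a generic linear function of $x$. This destroys the symmetries of the model, and in general cannot be achieved by changing the data. The theory of the distance function to a variety (Draisma et al. 2016) does vary only the data, but it treats the smooth points of the image of $Q$. It does not describe the loss in parameter space at points where $R$ loses rank. Such points can be the global minima for an open set of data, as Section 10 shows.

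The proof starts with a lemma that involves neither the loss nor the data. Define
$$
\mathcal C=\{(x,\omega):x\in K(\omega)\},\qquad \pi(x,\omega)=(Q(x),\omega),\qquad \mathcal N=\pi(\mathcal C)\subset\mathbb R^{2m}.
$$

**Lemma 1.** *The set $\mathcal N$ has a finite partition into smooth semialgebraic manifolds of dimension at most $m$. There is a semialgebraic $\mathcal N_0\subset\mathcal N$ of dimension less than $m$ such that the following hold whenever $(x,\omega)\in\mathcal C$ and $\pi(x,\omega)\notin\mathcal N_0$.*

1. *The manifold through $\pi(x,\omega)$ has dimension $m$ and tangent space*
$$
\Lambda=\{(Ry,\mu):\Omega y+R'\mu=0\}.
$$
2. *Every vector in $\Lambda$ is the velocity of $\pi$ along a smooth curve in $\mathcal C$ through $(x,\omega)$.*
3. *The restriction of $Q$ to $K(\omega)$ has constant rank near $x$.*

*Proof.* The first step is the classical dimension count for conormal varieties. Partition $\mathcal N$ into manifolds on each of which $\pi$ has a smooth section $x(q,\omega)$. On each of them
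$$
d\bigl(Q_0(x)\bigr)+\omega'dq=(\nabla Q_0+R'\omega)'dx=0 .
$$
The exterior derivative of this identity is $\sum_j d\omega_j\wedge dq_j=0$. Thus every tangent space is isotropic for the standard symplectic form on $\mathbb R^{2m}$, and $\dim\mathcal N\le m$.

Partition $\mathcal C$ into manifolds, each mapped by $\pi$ into one piece of $\mathcal N$. Put into $\mathcal N_0$ all pieces of dimension less than $m$, and all critical values of the maps into the $m$-dimensional pieces. These sets have dimension less than $m$.

Outside them, the piece of $\mathcal C$ through $(x,\omega)$ maps submersively. So each vector of the $m$-dimensional tangent space $T$ at $\pi(x,\omega)$ is the velocity of $\pi$ along a curve in $\mathcal C$. Differentiating $\nabla Q_0+R'\omega=0$ along that curve shows that $T\subset\Lambda$. For two elements of $\Lambda$, symmetry of $\Omega$ gives
$$
\mu_1'Ry_2=-y_1'\Omega y_2=\mu_2'Ry_1 .
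$$
Hence $\Lambda$ is isotropic, $\dim\Lambda\le m$, and $T=\Lambda$. This proves parts 1 and 2.

For part 3, let $W_r$ be the set of $\omega$ for which $K(\omega)$ is nonempty and $Q|_{K(\omega)}$ has maximal rank $r$. The fiber of $\mathcal N$ over such an $\omega$ is $Q(K(\omega))$, which has dimension $r$. Therefore
$$
\dim W_r+r\le\dim\mathcal N\le m .
$$
The points of $K(\omega)$ where the rank is less than $r$ have an image of dimension at most $r-1$. As $\omega$ ranges over $W_r$, these images fill a subset of $\mathcal N$ of dimension at most $\dim W_r+r-1<m$. Add these subsets to $\mathcal N_0$, for every $r$. At all remaining points the rank is maximal, and therefore locally constant. ∎

*Proof of Theorem 2.* By the definition of a loss, the equations
$$
\omega^f=\nabla_q\ell(q^f,b^f),\qquad q^c=b^c
$$
define $b=\beta(q,\omega)$ as a $C^1$ function on an open subset of $\mathbb R^{2m}$. With $G=\nabla_q^2\ell$,
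$$
\ker\mathcal D\beta=\{(\dot q,\mu):\dot q^c=0,\ \mu^f=G\dot q^f\}.
$$
Exclude the following data:

- those for which $b^c$ is a critical value of $Q^c$;
- those in $\beta(\mathcal N_0)$;
- the critical values of $\beta$ on the $m$-dimensional pieces of $\mathcal N$.

These sets are null by Sard's theorem, which needs only a $C^1$ map when the domain has dimension at most that of the target. If $\ell$ is semialgebraic they are semialgebraic, and so lie in an algebraic hypersurface.

Take any other $b$, and a stationary point $x$ with multiplier $\omega$. Then $\beta(\pi(x,\omega))=b$. So Lemma 1 applies, and
$$
\Lambda\cap\ker\mathcal D\beta=\{0\}. \tag{4}
$$
The Hessian of $f_b$ is the restriction of $\Omega+(R^f)'GR^f$ to $\ker R^c$. If $y$ is in its null space, there is a $\mu$ with $\mu^f=GR^fy$ and $\Omega y+R'\mu=0$. By (4) we have $Ry=0$ and $\mu=0$, and then also $\Omega y=0$. The converse inclusion is immediate, so the null space is $\ker\Omega\cap\ker R$.

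Every point of (3) is stationary, with the same multiplier. By part 3 of Lemma 1, this set is a manifold near $x$, with tangent space $\ker\Omega\cap\ker R$. On the other hand, apply the implicit function theorem to a maximal set of stationarity equations with independent derivatives. It places all stationary points near $x$ in a manifold whose dimension is the nullity of the Hessian. The two manifolds have the same dimension and one contains the other, so they coincide near $x$.

Finally, $\beta^{-1}(b)$ is discrete in each piece of $\mathcal N$. If it is semialgebraic, its intersection with $\mathcal N$ is finite. ∎

## 5 Linear Convergence

The step from the Morse–Bott property to a linear rate is known (Attouch and Bolte 2009; Rebjock and Boumal 2025). We record the form that we need.

**Lemma 2.**

1. *If $f$ is Morse–Bott, then on each compact subset of its domain*
$$
\operatorname{dist}(f(x),\mathcal V)\le C\,|\operatorname{grad}f(x)|^2
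$$
*for some constant $C>0$ and some finite set $\mathcal V\subset\mathbb R$.*
2. *Let $f_k$ be bounded below, let $s_k\ge0$, let $\mathcal V$ be finite, and let $a,C>0$. Suppose that $f_k-f_{k+1}\ge as_k^2$, and that for each $k$ one of $f_k,f_{k+1}$ is within $Cs_k^2$ of $\mathcal V$. Then $s_k=O(\theta^k)$, with $\theta=(1+a/C)^{-1/2}$.*

*Proof.* Near a stationary point $\bar x$, let $t$ be the distance to the stationary manifold. Then $|f(x)-f(\bar x)|=O(t^2)$. Also $|\operatorname{grad}f|\ge ct$ for some $c>0$, because the Hessian is nonsingular on the normal space. Near any other point the gradient is bounded away from zero. A finite cover gives part 1.

In part 2 we have $s_k\to0$, so the limit $f_\infty$ belongs to $\mathcal V$. Eventually it is the point of $\mathcal V$ nearest to $f_k$. The errors $\epsilon_k=f_k-f_\infty$ then satisfy
$$
\epsilon_{k+1}\le Cs_k^2\le(C/a)(\epsilon_k-\epsilon_{k+1}).
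$$
Hence $\epsilon_{k+1}\le\theta^2\epsilon_k$, while $as_k^2\le\epsilon_k$. ∎

Call a model *piecewise quadratic* if $\mathbb R^N$ is partitioned into finitely many relatively open convex polyhedra with the following property. On each of them $Q$ is a polynomial map of degree at most two, and $Q_0$ is either such a polynomial or $+\infty$. We write $\partial f$ for the limiting subdifferential.

**Theorem 3.** *Let $f_b=Q_0+\ell(Q,b)$ for a piecewise quadratic model. Suppose $\ell$ is a loss defined for all $q\in\mathbb R^m$, or $\ell(q,b)=\sum_j|q_j-b_j|$. For generic $b$ the following hold.*

1. *On each bounded set there are a finite $\mathcal V$ and a constant $C$ such that $\operatorname{dist}(f_b(x),\mathcal V)\le C|v|^2$ for all $v\in\partial f_b(x)$. In particular, $f_b$ has Kurdyka–Łojasiewicz exponent 1/2.*
2. *A bounded sequence in the domain of $f_b$ converges linearly if, for some $a,c>0$ and all $k$,*
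$$
f_b(x_k)-f_b(x_{k+1})\ge a|x_{k+1}-x_k|^2,\qquad
\operatorname{dist}(0,\partial f_b(x_{k+1}))\le c|x_{k+1}-x_k| .
$$

*Proof.* For each polyhedron on which $f_b$ is finite, extend its polynomials to the affine hull and apply Theorem 2 there. For the absolute value loss, subdivide further by the signs of the residuals $Q_j-b_j$. Treat the zero residuals as constraints, and absorb the others into $Q_0$; their data contribute only an additive constant.

For generic $b$ this gives finitely many pieces. Each is open in a closed submanifold of $\mathbb R^N$, and on each $f_b$ agrees with a Morse–Bott function on that submanifold.

The tangential component of a Fréchet subgradient is the gradient along the piece. So Lemma 2 gives part 1 for Fréchet subgradients. The inequality passes to limiting subgradients, whose definition includes convergence of the function values. Part 2 follows from Lemma 2 with $s_k=|x_{k+1}-x_k|$. ∎

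Li and Pong (2018) obtain exponent 1/2 for many such penalties when the model is *linear* in its parameters. Theorem 3 also covers:

- matrix factorization with any pattern of missing entries and any inner dimension;
- the same with nonnegativity, sparsity constraints, or $\ell_1$ penalties on the factors;
- ReLU networks with one hidden layer, on arbitrary fixed inputs, with or without weight decay.

Bolte, Sabach, and Teboulle (2014) verify the two inequalities of part 2 for bounded sequences of their PALM algorithm, and apply it to sparse nonnegative factorization. Under their step size assumptions these factorization sequences therefore converge linearly for generic data matrices.

## 6 Global Minima

Now let $x=X\in\mathbb R^{n\times p}$ and $Q_j(X)=\operatorname{tr}X'A_jX$, for arbitrary symmetric $A_0,\dots,A_m$. Put
$$
A(\mu)=\sum_{j=1}^m\mu_jA_j,\qquad S=A_0+A(\omega).
$$
Stationarity means $SX=0$. If $S$ is positive semi-definite and $\ell$ is convex in $q$, then $XX'$ satisfies the optimality conditions of the convex problem over positive semi-definite matrices. In that case $X$ is a global minimum. De Leeuw (2024) uses this certificate for Ekman's color data.

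**Theorem 4.** *Fix $A_0,\dots,A_m$. For generic $b$, if $S$ has $\nu\ge1$ negative eigenvalues at a local minimum of $f_b$, then*
$$
m\ge p\nu+\tfrac12p(p+1).
$$
*In particular, $S$ is positive semi-definite at every local minimum if $m<p(p+3)/2$.*

For factorized semidefinite programs, Boumal, Voroninski, and Bandeira (2020) prove global optimality when $m<p(p+1)/2$ and the *cost* $A_0$ is generic. The threshold $p(p+3)/2$ appears in Waldspurger and Waters (2020), who show that for generic costs it cannot in general be improved. For special costs, non-global minima occur at much larger $p$ (O'Carroll, Srinivas, and Vijayaraghavan 2022). Theorem 4 allows every cost and perturbs only the $m$ numbers $b_j$.

*Proof.* Take $b$ as in the proof of Theorem 2. We bound the dimensions of the kernel and the range of the linear map $\Phi(\mu)=X'A(\mu)X$, which sends $\mathbb R^m$ to the symmetric $p\times p$ matrices.

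On $\ker R$ the Hessian is the form $2\operatorname{tr}Y'SY$, which is therefore nonnegative there. If it vanishes at $Y\in\ker R$, then $Y$ is in the null space of the positive semi-definite Hessian, and Theorem 2 gives $SY=0$. It follows that
$$
\mathbb R^{n\times p}=\ker R+\mathcal Y,
$$
where $\mathcal Y$ is the orthogonal complement of $\ker R$ for this form. Explicitly, $Y\in\mathcal Y$ if and only if
$$
SY+A(\mu)X=0\quad\text{for some }\mu. \tag{5}
$$
The form has $p\nu$ negative eigenvalues and is nonnegative on $\ker R$. So it is negative definite on a subspace $\mathcal Y_-\subset\mathcal Y$ of dimension $p\nu$.

Multiplying (5) by $X'$ gives $\Phi(\mu)=0$. Since $Y\mapsto SY$ is injective on $\mathcal Y_-$, we have $\dim\ker\Phi\ge p\nu$.

Next let $(Y,\mu)$ satisfy (5). Lemma 1 gives a smooth curve with $S(t)X(t)=0$ and $\dot\omega(0)=\mu$. Differentiating once gives $S\dot X=SY$. Differentiating twice and multiplying by $X'$ gives
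$$
\Phi(\ddot\omega)=-2X'\dot S\dot X=2\dot X'S\dot X=2Y'SY .
$$
Thus the range of $\Phi$ contains $Y'SY$ for every $Y\in\mathcal Y$.

It remains to show that these matrices span all symmetric matrices. Write $S=S_+^2-S_-^2$, with $S_\pm$ the square roots of the positive and negative parts. The map $Y\mapsto S_-Y$ is injective on $\mathcal Y_-$. By dimension, it is onto the matrices with columns in the range of $S_-$.

Fix a unit vector $v$ in that range. For $a\in\mathbb R^p$ let $Y(a)\in\mathcal Y_-$ solve $S_-Y(a)=va'$, and put $Z(a)=S_+Y(a)$. Then $Z(a)$ is linear in $a$, and
$$
Y(a)'SY(a)=Z(a)'Z(a)-aa' .
$$
Negative definiteness gives $\operatorname{tr}Z(a)'Z(a)\le\gamma|a|^2$ for some $\gamma<1$.

Let $\Psi$ be the linear map on symmetric matrices with $\Psi(aa')=Z(a)'Z(a)$. By the spectral decomposition, its operator norm for the nuclear norm is at most $\gamma$. So $\Psi-I$ is invertible, and the matrices $(\Psi-I)(aa')$ span. Hence $\Phi$ has rank $p(p+1)/2$. ∎

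## 7 Global Convergence of SMACOF

Stress is not differentiable outside $U$. To prove part 1 of Theorem 1 for every start we pass to edge directions, a familiar device used for instance by Halsted and Schwager (2022). In these variables the dissimilarities become right-hand sides of quadratic constraints.

Give $(\mathbb R^p)^E$ the inner product $\sum_ew_ez_e'\tilde z_e$. The map $X\mapsto(x_e)$ embeds the configurations isometrically. Let $P$ be the orthogonal projection on its image, and put $g(z)=\frac12\|Pz\|^2$.

Define $z(X)$ by $z_e=\delta_ex_e/d_e$ if $d_e>0$, and $z_e=0$ otherwise. Then $\langle Y,z(X)\rangle=\operatorname{tr}Y'B(X)X$ for every configuration $Y$, so $Pz(X)=\Gamma(X)$. Completing the square gives
$$
\sigma(X)=\tfrac12\sum_ew_e\delta_e^2-g(z(X))+\tfrac12\eta^2(\Gamma(X)-X). \tag{6}
$$

The point $z(X)$ lies on one of the finitely many compact manifolds
$$
M_J=\{z:\ |z_e|^2=\delta_e^2\ \text{for }e\in J,\quad z_e=0\ \text{for }e\notin J\},\qquad J\subset E .
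$$
Apply Theorem 2 on $(\mathbb R^p)^J$, with $Q_0=g$ and no fitted part. For generic $\delta$, the restriction of $g$ to every $M_J$ is Morse–Bott.

The gradient of this restriction at $z(X)$ is the tangential part of $Pz(X)=\Gamma(X)$. The vector $X$ is normal to $M_J$ there, because $x_e$ is a multiple of $z_e$ for each $e\in J$. So the gradient has norm at most $\eta(\Gamma(X)-X)$.

By (6) and part 1 of Lemma 2, there are a finite set $\mathcal V$ and a constant $C$ such that
$$
\operatorname{dist}(\sigma(X),\mathcal V)\le C\,\eta^2(\Gamma(X)-X)\qquad\text{for every configuration }X. \tag{7}
$$
Now (1), (7), and part 2 of Lemma 2 show that the steps are $O(\theta^k)$, with $\theta$ independent of the start. Summing the steps proves part 1 of Theorem 1.

## 8 Local Convergence of SMACOF

On $U$, stress is the quadratic model with $Q_0=0$, $Q_e=d_e^2$, and the semialgebraic loss
$$
\ell(q,\delta)=\tfrac12\sum_ew_e(\delta_e-\sqrt{q_e})^2 .
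$$
Its multipliers $\omega_e=\frac12w_e(1-\delta_e/\sqrt{q_e})$ are invertible affine functions of the $\delta_e$, as required. Theorem 2 therefore gives part 2 of Theorem 1. It also identifies the eigenvectors with eigenvalue one as the nonzero solutions of
$$
(V-B(X))Y=0,\qquad x_e'y_e=0\quad(e\in E).
$$

For part 3, put $\Delta_k=X^{(k)}-X_\infty$. Then
$$
\Delta_{k+1}=\mathcal D\Gamma(X_\infty)\Delta_k+O(\eta^2(\Delta_k)).
$$
Suppose $\Delta_k=O(\theta^k)$ with $\theta<1$. Summing backward from infinity shows that the components with eigenvalue at least one are $O(\theta^{2k})$. Summing forward shows that the other components are $O(\tau^k)$ for every $\tau>\max(\kappa,\theta^2)$. So $r=\limsup\eta(\Delta_k)^{1/k}$ satisfies $r\le\max(\kappa,r^2)$. Since $r<1$ by part 1, we get $r\le\kappa$.

For part 5, recall that a local minimum $X$ lies in $U$. Theorem 4 shows that $S=\frac12(V-B(X))$ is positive semi-definite. Since $\ell$ is convex in $q$ and $SX=0$, every configuration $Y$ of any dimension satisfies
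$$
\sigma(Y)\ge\sigma(X)+\operatorname{tr}Y'SY\ge\sigma(X).
$$

## 9 Saddle Points

We now prove part 4. The outline is that of Lee et al. (2019) and Musat and Boumal (2025), who use an iteration whose Jacobian is nonsingular almost everywhere. The Guttman transform has a singular Jacobian everywhere, so the case $\alpha=1$ needs another argument.

If $p=1$, then (2) vanishes and every fixed point in $U$ is a local minimum. So let $p\ge2$ and $0<\alpha\le1$.

### 9.1 Orbits near a saddle point

Let $\bar X\in U$ be a fixed point that is not a local minimum. By part 2, $H=\mathcal D\Gamma_\alpha(\bar X)$ has an eigenvalue greater than one. Let $\lambda$ be the smallest such eigenvalue. Split vectors as $(a,c)$, where $a$ is the component for the eigenvalues greater than one.

Choose $\epsilon>0$ with $1+2\epsilon<\lambda-2\epsilon$, and an open ball $O\subset U$ around $\bar X$ on which $\|\mathcal D\Gamma_\alpha-H\|\le\epsilon$. Suppose two points of $O$ differ by $(a,c)$ with $\eta(c)\le\eta(a)$. Their images differ by $(a^+,c^+)$, with
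$$
\eta(a^+)\ge(\lambda-2\epsilon)\eta(a),\qquad \eta(c^+)\le(1+2\epsilon)\eta(a)\le\eta(a^+).
$$
If $a\ne0$, the two orbits cannot both remain in $O$. By Fubini's theorem, the set $A_O$ of points whose entire orbit lies in $O$ is null.

Countably many such balls cover all these fixed points. It suffices to show that almost every orbit misses a given $A_O$.

### 9.2 SMACOF

The Guttman transform depends on $X\in U$ only through the directions $u(X)=(x_e/d_e)_{e\in E}$. Let $r$ be the maximal rank of $\mathcal Du$. On $U$ this derivative has the same kernel as
$$
L(X):Y\mapsto\bigl(d_e^2y_e-x_ex_e'y_e\bigr)_{e\in E},
$$
which is polynomial in $X$.

Let $h(X,\delta)$ be $\prod_ed_e^2(\Gamma(X))$ times the sum of the squared $r\times r$ minors of $L(\Gamma(X))\,\mathcal D\Gamma(X)$. This function is analytic in $X\in U$ and polynomial in $\delta$.

Choose $X^\circ$ where $\mathcal Du$ has rank $r$. For $\delta=d(X^\circ)$ we have $\Gamma(X^\circ)=X^\circ$. By (2), $\mathcal D\Gamma(X^\circ)$ is self-adjoint with kernel $\ker L(X^\circ)$. So the product $L\,\mathcal D\Gamma$ has rank $r$, and $h(X^\circ,\cdot)$ is a nonzero polynomial.

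The set $U$ is connected because $p\ge2$. Hence for generic $\delta$ we have $h(X,\delta)\ne0$ for almost every $X$. At such a point $\Gamma(X)\in U$, and $u\circ\Gamma$ has rank $r$.

Call a Borel null set $A\subset U$ *thin* if $A=O\cap u^{-1}(u(A))$ for some open $O\subset U$. We claim that $U\cap\Gamma^{-1}(A)$ is then thin as well. It is a union of fibers of $u$, so we only need to show that it is null near each of its points $X$ with $h\ne0$.

Near $\Gamma(X)$ the map $u$ has constant rank $r$. In suitable local coordinates it is the projection on the first $r$ coordinates, and $A$ is the product of a null subset of $\mathbb R^r$ with a box. The composition of this projection with $\Gamma$ is a submersion at $X$. So the preimage is locally null, which proves the claim.

The set of $X\in U$ with $\Gamma(X)\notin U$ is thin, and so is each $A_O$. By induction, almost every orbit stays in $U$ and misses $A_O$.

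### 9.3 Under-relaxed SMACOF

Let $\alpha<1$. The Guttman transform is a subgradient of the convex function $\sum_ew_e\delta_ed_e$, so it is monotone. Consequently
$$
\eta(\Gamma_\alpha(X)-\Gamma_\alpha(Y))\ge(1-\alpha)\,\eta(X-Y).
$$
Thus $\Gamma_\alpha$ is injective with a Lipschitz inverse, and preimages of null sets are null. Almost every orbit stays in $U$ and misses $A_O$.

It remains to exclude limits outside $U$. All eigenvalues of $\mathcal D\Gamma_\alpha$ are at least $1-\alpha$. By (2), and since $p\ge2$, the largest tends to infinity as $\min_ed_e\to0$. So for some $\epsilon>0$ the Jacobian determinant is at least 2 on
$$
U_\epsilon=\{X\in U:\min_ed_e<\epsilon\}.
$$
Since $\Gamma$ is bounded, every sufficiently large ball around zero is invariant. Let $A$ be the set of points in such a ball whose entire orbit lies in $U_\epsilon$. Then $\Gamma_\alpha(A)\subset A$, while injectivity gives $\operatorname{vol}\Gamma_\alpha(A)\ge2\operatorname{vol}A$. So $A$ is null.

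An orbit in $U$ with a limit outside $U$ eventually enters $A$. The starts of such orbits form a null set, and the proof of Theorem 1 is complete. ∎

## 10 Examples

### 10.1 Two triangles

Let $p=2$, and let the design consist of two triangles with one common vertex. Choose dissimilarities that strictly violate the triangle inequality in both. This is an open condition.

At a global minimum each triangle is collinear, since a noncollinear stationary triangle fits exactly. The Jacobian of the six distances has rank four there. Either triangle can be turned about the common vertex without changing stress. So there is a unit eigenvalue that no rotation of the whole configuration removes, and the third hypothesis in the introduction fails. For generic data in this open set, Theorem 1 still gives linear convergence.

### 10.2 Exceptional data

Take three points in the plane, unit weights, and dissimilarities $1,1,2$. The exact fit is collinear and unique up to congruence. Moving the middle point a distance $t$ off the line produces stress of order $t^4$. Stress is not Morse–Bott, so some data must be excluded.

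### 10.3 A cubic model

Let $Q(x,y)=(y-x^2,\;2x^2y-y^2)$. In the coordinates $x$ and $s=y-x^2$ this is $(s,\;x^4-s^2)$. Its image is $\{q:q_2\ge-q_1^2\}$.

For every $b$ in the open set $b_2<-b_1^2$, the function $|Q-b|^2$ has finitely many global minima, all with $x=0$. It depends on $x$ only through $x^4$, so its Hessian is singular at these isolated minima. Theorem 2 therefore fails in degree three, even for global minima.

## 11 Conclusion

For generic data, every null direction of the Hessian of a quadratic model comes from an actual family of stationary points with the same fitted values. For SMACOF this means that, at a limit without zero distances, all unit eigenvalues can be ignored. The largest eigenvalue below one bounds the root convergence factor.

The results have three limitations. The rate depends on the data and can be close to one. Error-free data may belong to the exceptional set. For $\alpha=1$ we prove linear convergence also when the limit has a zero distance, but we have not shown that the starts leading to such limits form a null set.

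## References

Attouch, H., and J. Bolte. 2009. "On the Convergence of the Proximal Algorithm for Nonsmooth Functions Involving Analytic Features." *Mathematical Programming* 116.

Bochnak, J., M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

Bolte, J., S. Sabach, and M. Teboulle. 2014. "Proximal Alternating Linearized Minimization for Nonconvex and Nonsmooth Problems." *Mathematical Programming* 146.

Boumal, N., V. Voroninski, and A. S. Bandeira. 2020. "Deterministic Guarantees for Burer–Monteiro Factorizations of Smooth Semidefinite Programs." *Communications on Pure and Applied Mathematics* 73.

Criscitiello, C., A. D. McRae, Q. Rebjock, and N. Boumal. 2025. "Sensor Network Localization Has a Benign Landscape after Low-Dimensional Relaxation." arXiv:2507.15662.

De Leeuw, J. 1977. "Applications of Convex Analysis to Multidimensional Scaling." In *Recent Developments in Statistics*. North-Holland.

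De Leeuw, J. 1984. "Differentiability of Kruskal's Stress at a Local Minimum." *Psychometrika* 49.

De Leeuw, J. 1988. "Convergence of the Majorization Method for Multidimensional Scaling." *Journal of Classification* 5.

De Leeuw, J. 2024. "Convergence of SMACOF." arXiv:2407.12945.

De Leeuw, J., and W. J. Heiser. 1980. "Multidimensional Scaling with Restrictions on the Configuration." In *Multivariate Analysis V*. North-Holland.

Draisma, J., E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas. 2016. "The Euclidean Distance Degree of an Algebraic Variety." *Foundations of Computational Mathematics* 16.

Drusvyatskiy, D., A. D. Ioffe, and A. S. Lewis. 2016. "Generic Minimizing Behavior in Semialgebraic Optimization." *SIAM Journal on Optimization* 26.

Halsted, T., and M. Schwager. 2022. "The Riemannian Elevator for Certifiable Distance-Based Localization." Preprint.

Le Thi, H. A., V. N. Huynh, and T. Pham Dinh. 2018. "Convergence Analysis of Difference-of-Convex Algorithm with Subanalytic Data." *Journal of Optimization Theory and Applications* 179.

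Lee, J. D., I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. 2019. "First-Order Methods Almost Always Avoid Strict Saddle Points." *Mathematical Programming* 176.

Li, G., and T. K. Pong. 2018. "Calculus of the Exponent of Kurdyka–Łojasiewicz Inequality and Its Applications to Linear Convergence of First-Order Methods." *Foundations of Computational Mathematics* 18.

Musat, A.-A., and N. Boumal. 2025. "Gradient Descent Avoids Strict Saddles with a Simple Line-Search Method Too." arXiv:2507.13804.

O'Carroll, L., V. Srinivas, and A. Vijayaraghavan. 2022. "The Burer–Monteiro SDP Method Can Fail Even above the Barvinok–Pataki Bound." *Advances in Neural Information Processing Systems* 35.

Ram, N., and S. Sabach. 2024. "A Globally Convergent Inertial First-Order Optimization Method for Multidimensional Scaling." *Journal of Optimization Theory and Applications* 202.

Rebjock, Q., and N. Boumal. 2025. "Fast Convergence to Non-Isolated Minima: Four Equivalent Conditions for $C^2$ Functions." *Mathematical Programming*.

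Spingarn, J. E., and R. T. Rockafellar. 1979. "The Generic Nature of Optimality Conditions in Nonlinear Programming." *Mathematics of Operations Research* 4.

Waldspurger, I., and A. Waters. 2020. "Rank Optimality for the Burer–Monteiro Factorization." *SIAM Journal on Optimization* 30.

Yan, L., and H. Zhao. 2026. "One Extra Dimension Suffices for the Complete-Graph Squared-Stress." arXiv:2610.06531.
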